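# A NEARLY QUADRATIC LOWER BOUND ON THE NUMBER OF EXTREME BASES NEEDED FOR THE GENERALIZED INDEPENDENT-FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized independent-flow problem of Eguchi, Fujishige and Takabatake asks for a minimum-cost flow in a network with gains whose supply and demand vectors lie in base polyhedra. We study it in the model where one oracle call performs a whole greedy computation and returns an extreme base. We show that every deterministic algorithm needs $\Omega(n^2/\log n)$ calls to find an optimal flow or the optimal value. This holds for networks with $n$ vertices, $\mathrm{O}(n)$ arcs, costs in $\{0,-1\}$, and other data of $\mathrm{O}(n^2)$ bits each. If only oracle calls are counted, the bound is tight up to a factor $\log^2 n$ on such networks, since $\mathrm{O}(n^2\log(m+n))$ calls suffice for every feasible instance with $m$ arcs. With costs in $\{0,-1\}$ and all gains equal to one, $\mathrm{O}(n\log n)$ calls determine the optimal value.

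**Keywords:** Generalized flow, independent flow, submodular function, greedy oracle, lower bound

## 1. Introduction

The generalized independent-flow problem was introduced by Eguchi, Fujishige and Takabatake [7]. It combines Fujishige's independent flows [8], whose supplies and demands obey submodular constraints, with flows that are multiplied by a gain factor on each arc. Building on Wayne's method [14], they solved it in $\tilde{\mathrm{O}}(n^5(n^2+\eta)m\log B)$ time. Here $n$ and $m$ are the numbers of vertices and arcs, $B$ bounds the integers in the data, and $\eta$ is the time for computing an exchange capacity.

Any improvement of this algorithm must still collect enough information about the submodular functions. The usual source of such information is the greedy algorithm, which produces an extreme base from an ordering of the ground set. Standard methods for computing exchange capacities are built on it, and so are cutting-plane methods for submodular flows.

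Without gains, a nearly linear number of extreme bases is enough. Lee, Sidford and Wong [12] solve the minimum-cost submodular flow problem with a number of greedy computations that is linear in $n$, up to factors logarithmic in $n$ and in the data. Jiang's theorem on convex functions with integral minimizers [11] gives $\mathrm{O}(n\log(nC))$ computations for the optimal value when the costs are integers of absolute value at most $C$.

The best published lower bounds that we know for the problem are inherited from submodular function minimization. Chakrabarty, Lee, Sidford and Wong [5] proved that $\Omega(n)$ greedy computations are needed, even by randomized algorithms. Chakrabarty, Graur, Jiang and Sidford [4] proved that deterministic algorithms need $\Omega(n\log n)$ single function values. Neither result excludes a nearly linear number of greedy computations in the presence of gains.

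We prove that every deterministic algorithm for generalized independent flows needs $\Omega(n^2/\log n)$ greedy computations (Theorem 4.3). The hard instances are sparse, have costs in $\{0,-1\}$, and use numbers of $\mathrm{O}(n^2)$ bits. A deterministic method that sees the functions only through extreme bases, each evaluated from scratch, therefore uses $\Omega(n^3/\log n)$ function values. The theorem applies to the algorithm of [7], and to any deterministic improvement of it, when exchange capacities are computed from function values or extreme bases. It does not cover a model in which an exchange capacity has unit cost.

We also give two upper bounds that count oracle calls only. The first shows that the exponent two is correct (Theorem 5.1). The second shows that, for small costs, the lower bound for the optimal value fails without gains (Theorem 5.2).

In our instances the optimal flow is determined by $\Theta(n)$ successive binary decisions. At each decision, a hidden vertex takes one unit of supply away from one of two sources. A lossy arc magnifies this shortage, and the resulting demand selects the part of the submodular function that governs the next decision. Layered submodular functions appear in [4], and Assadi, Chen and Khanna [1] used hidden pointer chasing against algorithms with few rounds. The new difficulty is that one extreme base carries information about every element. We answer each call so that the function reaches its maximum after $\mathrm{O}(\log n)$ candidates for the hidden vertex. Such an answer constrains all later decisions, and the main work is to show that nearly $n^2$ of these answers can be kept consistent.

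Section 2 fixes the model. Section 3 constructs the instances, Section 4 proves the lower bound, and Section 5 proves the upper bounds.

## 2. Definitions and Preliminaries

We write $X+v$ for $X\cup\{v\}$, $x(X)$ for $\sum_{v\in X}x(v)$, and $\chi_v$ for the unit vector of $v$. Logarithms have base two.

### 2.1. Submodular functions

Let $f:2^E\to\mathbf{R}$ satisfy $f(\emptyset)=0$. It is *submodular* if

$$f(X+u)+f(X+v)\ge f(X)+f(X+u+v)\tag{2.1}$$

for all $X\subseteq E$ and distinct $u,v\notin X$. Its *base polyhedron* is

$$\mathrm{B}(f)=\{x\in\mathbf{R}^E\mid x(X)\le f(X)\ (X\subseteq E),\ x(E)=f(E)\}.\tag{2.2}$$

The *greedy vector* of an ordering $\sigma=(v_1,v_2,\dots)$ of a subset of $E$ is given by

$$y(v_i)=f(\{v_1,\dots,v_i\})-f(\{v_1,\dots,v_{i-1}\}),\tag{2.3}$$

with $y=0$ on the remaining elements. The sets $\{v_1,\dots,v_i\}$ are the *prefixes* of $\sigma$. We use the following standard facts.

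**Lemma 2.1** ([9]): *Let $f$ be submodular.*

*(i) If $\pi\in\mathbf{R}^E$ is nonincreasing along an ordering of $E$, then its greedy vector is an extreme base maximizing $\pi\cdot x$ over $\mathrm{B}(f)$. Every maximizer $x$ satisfies $x(X)=f(X)$ for every upper level set $X$ of $\pi$.*

*(ii) If $f$ is nondecreasing, then $\mathrm{P}(f)=\{x\ge\mathbf{0}\mid x(X)\le f(X)\ (X\subseteq E)\}$ consists of the nonnegative vectors dominated by a base. In particular, it contains the greedy vector of every ordering of a subset of $E$.*

A *greedy oracle* receives an ordering of $E$ and returns its greedy vector. One call can simulate a function evaluation or a linear optimization over $\mathrm{B}(f)$.

### 2.2. Generalized independent flows

Let $(V,A)$ be a directed graph with $n$ vertices and $m$ arcs, where arc $a$ goes from $\partial^+a$ to $\partial^-a$. Each arc has a finite capacity $c(a)\ge0$, a gain $\alpha(a)>0$ and a cost $\gamma(a)$. Submodular functions $f^+$ and $f^-$ are defined on all subsets of disjoint sets $S^+,S^-\subseteq V$, respectively. For $\varphi\in\mathbf{R}^A$ put

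$$\partial\varphi(v)=\sum_{a:\,\partial^+a=v}\varphi(a)-\sum_{a:\,\partial^-a=v}\alpha(a)\varphi(a).\tag{2.4}$$

Let $\mathcal{B}$ be the set of $x\in\mathbf{R}^V$ with $x|_{S^+}\in\mathrm{B}(f^+)$, $-x|_{S^-}\in\mathrm{B}(f^-)$, and $x=0$ elsewhere. The problem of [7] is

$$\text{Minimize }\ \gamma\cdot\varphi\quad\text{subject to}\quad \mathbf{0}\le\varphi\le c,\quad\partial\varphi\in\mathcal{B}.\tag{2.5}$$

Its optimal value is denoted by $\gamma^*$. A feasible flow is *$\epsilon$-optimal* if its cost is at most $\gamma^*+\epsilon$.

An algorithm knows the graph, $S^\pm$, $c$, $\alpha$, $\gamma$ and an initial feasible flow. It has greedy oracles for $f^\pm$. We count the calls to these oracles and place no limit on other computation.

## 3. A Family of Hard Instances

In this section we construct one network and a family of submodular functions on its sources, and we determine the optimal flows.

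### 3.1. The submodular functions

Let $\ell$ be a positive integer and put $N=16\ell$ and $\Delta=2^{25\ell}$. The ground set is the disjoint union $E=W\cup K$, where $|W|=N$ and

$$K=\{p_j^b,\ s_j^b\mid 1\le j\le\ell,\ b\in\{0,1\}\}.\tag{3.1}$$

A subset of $E$ is *regular* if it contains no pair $\{s_j^0,s_j^1\}$. For $g\in\{0,1\}^\ell$, let $K(g)$ consist of all the elements $p_j^b$ together with $s_1^{g_1},\dots,s_\ell^{g_\ell}$.

Let $0\le t\le\ell$. Given bits $\beta_1,\dots,\beta_t$ and distinct elements $e_1,\dots,e_t\in W$, define

$$T_j=\{s_1^{\beta_1},\dots,s_{j-1}^{\beta_{j-1}},p_j^{\beta_j}\},\qquad L(X)=\{e_j\mid j\le t,\ T_j\subseteq X\}.\tag{3.2}$$

A *configuration* consists of such bits and elements and a nonempty family $\mathcal{M}$ of regular sets satisfying

$$L(M)\subseteq M\qquad(M\in\mathcal{M}).\tag{3.3}$$

A set is *covered* if it is contained in a member of $\mathcal{M}$. The configuration is *complete* if $t=\ell$ and the set

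$$M^*=K(\beta)\cup\{e_1,\dots,e_\ell\}\tag{3.4}$$

is covered.

Let $d(X)$ be the largest $j\in\{0,\dots,\ell\}$ such that $X$ meets $\{s_i^0,s_i^1\}$ for every $i\le j$. For a configuration define

$$h(X)=2|X\cap K|+d(X)+|(X\cap W)\setminus L(X)|,\tag{3.5}$$

$$D(X)=\begin{cases}\Delta\,2^{-h(X)}&\text{if $X$ is covered,}\\0&\text{otherwise,}\end{cases}\qquad f(X)=\Delta-D(X).\tag{3.6}$$

Since $0\le h\le25\ell$, the function $f$ is integer-valued. Also $f(\emptyset)=0$ and $f(E)=\Delta$.

**Lemma 3.1:** *Let $v\notin X$. If $v\in L(X)$, then $D(X+v)=D(X)$, and otherwise $D(X+v)\le D(X)/2$. Consequently $f$ is nondecreasing and submodular.*

(Proof) Suppose $v\in L(X)$. Then $h(X+v)=h(X)$. If $X\subseteq M\in\mathcal{M}$, then $v\in L(M)\subseteq M$. Thus $X+v$ is covered exactly when $X$ is, and $D(X+v)=D(X)$.

Suppose $v\notin L(X)$. We may assume that $X+v$ is covered, and hence regular. We must show that $h(X+v)\ge h(X)+1$. This is clear for $v\in W$. If $v=p_i^b$, the first term of (3.5) grows by two and $L$ gains at most one element. If $v=s_i^b$, regularity gives $d(X)\le i-1$. Each $e_j\in L(X+v)\setminus L(X)$ then has $i<j\le d(X+v)+1$. There are at most $d(X+v)-d(X)$ such indices, so $h$ grows by at least two.

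Finally, (2.1) says that $D(X+u)+D(X+v)\le D(X)+D(X+u+v)$. If $u$ or $v$ lies in $L(X)$, equality holds because $L$ is monotone. Otherwise the left-hand side is at most $D(X)$. □

### 3.2. The network

Put $\omega_j=\Delta\,2^{-7(j-1)}$ and define the positive integers

$$\rho_j^0=\frac{3\omega_j}{4},\qquad\rho_j^1=\frac{3\omega_j}{16},\qquad\kappa_j=\frac{7\omega_j}{128},\qquad w_i=(8\Delta)^{2\ell-i}\quad(0\le i\le2\ell).\tag{3.7}$$

The vertices of the network $\mathcal{N}_\ell$ are the elements of $E$, a vertex $u_j^b$ for each pair $(j,b)$, and a vertex $z$. We take $S^+=E$, $f^+=f$, $S^-=\{z\}$ and $f^-=0$. The arcs are as follows.

| Arc | Capacity | Gain | Cost |
|---|---|---|---|
| $(v,z)$ for $v\in W$ | $1$ | $1$ | $-w_0$ |
| $(p_j^b,u_j^b)$ | $\Delta$ | $1$ | $-w_{2j-1+b}$ |
| $(s_j^b,u_j^b)$ | $\Delta$ | $1/\kappa_j$ | $0$ |
| $(u_j^b,z)$ | $\rho_j^b$ | $1$ | $-w_0$ |
| a *disposal arc* $(v,z)$ for $v\in E$ | $\Delta$ | $1$ | $0$ |
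| a selfloop at $z$ | $2\Delta$ | $1/2$ | $0$ |

Only $f^+$ depends on the configuration. The selfloop can absorb all flow arriving at $z$. The vector $(\Delta/2)(\chi_{s_1^0}+\chi_{s_1^1})$ is a base for every configuration. Sending it along the disposal arcs gives a common initial feasible flow.

For a feasible flow $\varphi$ and $v\in E$, let $x(v)$ be the flow on the unique arc leaving $v$ that is not a disposal arc. By Lemma 2.1(ii), the vectors obtained in this way are exactly those satisfying

$$x\in\mathrm{P}(f),\qquad x(v)\le1\quad(v\in W),\qquad x(p_j^b)+x(s_j^b)/\kappa_j\le\rho_j^b\quad\text{for all }j,b.\tag{3.8}$$

The cost of the flow is

$$\gamma\cdot\varphi=-w_0\Bigl(x(W)+\sum_{j,b}\bigl(x(p_j^b)+x(s_j^b)/\kappa_j\bigr)\Bigr)-\sum_{j,b}w_{2j-1+b}\,x(p_j^b).\tag{3.9}$$

### 3.3. Optimal flows

Fix a complete configuration. Define $x^*(v)=1$ for $v\in W$ and

$$\bigl(x^*(p_j^b),\,x^*(s_j^b)\bigr)=\begin{cases}(\rho_j^b-1,\ \kappa_j)&\text{if }b=\beta_j,\\(\rho_j^b,\ 0)&\text{otherwise.}\end{cases}\tag{3.10}$$

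This vector satisfies the last two groups of inequalities in (3.8) with equality.

Order $M^*$ as follows. List $p_j^0,p_j^1,s_j^{\beta_j}$ for $j=1,\dots,\ell$ in turn, and insert each $e_j$ immediately after $p_j^{\beta_j}$. For $i=2j-1+b$, let $C_i$ be the prefix that ends at $e_j$ if $b=\beta_j$, and at $p_j^b$ otherwise.

**Lemma 3.2:** *We have $x^*\in\mathrm{P}(f)$, and $x^*(C_i)=f(C_i)$ for $i=1,\dots,2\ell$.*

(Proof) All prefixes of the ordering are covered. Along it, $h$ grows by two at each $p_j^b$, by three at each $s_j^{\beta_j}$, and by zero at each $e_j$. Its greedy vector $y$ therefore has $y(p_j^b)=\rho_j^b$ and $y(s_j^{\beta_j})=\kappa_j$, and all its other components vanish.

For $v\in W$ put $\zeta_v=\chi_{e_j}-\chi_{p_j^{\beta_j}}$ if $v=e_j$, and $\zeta_v=\chi_v$ if $v\notin M^*$. In the first case interchange $e_j$ with its predecessor in the ordering. In the second case append $v$ to the ordering. The new greedy vector is $y+\mu\zeta_v$, where $\mu=D(X)-D(X+v)$ and $X\subseteq M^*$ is the set now preceding $v$. In both cases $v\notin L(X)$, so Lemma 3.1 gives

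$$\mu\ge D(X)/2\ge D(M^*)/2=2^{18\ell-1}\ge N.\tag{3.11}$$

By convexity $y+N\zeta_v\in\mathrm{P}(f)$. The average of these $N$ vectors is $y+\sum_{v\in W}\zeta_v=x^*$.

Each $C_i$ contains both or neither of $e_j$ and $p_j^{\beta_j}$. Hence $x^*(C_i)=y(C_i)=f(C_i)$. □

**Lemma 3.3:** *A feasible flow corresponding to $x^*$ is optimal. Moreover, every feasible flow $\varphi$, with associated vector $x$, satisfies*

$$\gamma\cdot\varphi-\gamma^*\ \ge\ \tfrac12\,|x(p_\ell^1)-x^*(p_\ell^1)|.\tag{3.12}$$

(Proof) For $i=2j-1+b$ put

$$\delta_i=x^*(p_j^b)-x(p_j^b),\qquad\xi_i=\rho_j^b-x(p_j^b)-x(s_j^b)/\kappa_j\ge0.\tag{3.13}$$

Let $\delta_0=\sum_{v\in W}(1-x(v))+\sum_{i=1}^{2\ell}\xi_i$, which is a sum of nonnegative slacks. By (3.9), the cost for $x$ minus the cost for $x^*$ equals $\sum_{i=0}^{2\ell}w_i\delta_i$. We also have

$$x^*(s_j^b)-x(s_j^b)=\kappa_j(\xi_i-\delta_i).\tag{3.14}$$

Expand $x^*(C_i)-x(C_i)$ by means of (3.14). The coefficient of $\delta_i$ is one. For $1\le i'<i$, the coefficient of $\delta_{i'}$ is one or has the form $1-\kappa_j$. No later $\delta_{i'}$ occurs, and each slack has a coefficient between $0$ and $\Delta$. Lemma 3.2 thus gives

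$$0\le x^*(C_i)-x(C_i)\le\delta_i+\Delta\sum_{i'=0}^{i-1}|\delta_{i'}|.\tag{3.15}$$

It follows that $|\delta_i|\le\delta_i+2\Delta\sum_{i'<i}|\delta_{i'}|$, and this also holds for $i=0$. Multiply by $w_i$ and sum over $i$. Since $\sum_{i>i'}w_i\le w_{i'}/(4\Delta)$, we obtain

$$\sum_{i=0}^{2\ell}w_i\delta_i\ \ge\ \frac12\sum_{i=0}^{2\ell}w_i|\delta_i|\ \ge\ \frac12|\delta_{2\ell}|.\tag{3.16}$$

Both assertions follow. □

**Theorem 3.4:** *Suppose that two complete configurations have the same $\beta_1,\dots,\beta_{\ell-1}$ and different $\beta_\ell$. Then their optimal values differ, and no flow is $(1/5)$-optimal for both.*

(Proof) By (3.9) and (3.10), the optimal value is $\sum_j w_{2j-1+\beta_j}$ plus a number depending only on $\ell$. The two values therefore differ by $w_{2\ell-1}-w_{2\ell}>0$.

The two values of $x^*(p_\ell^1)$ differ by one. By (3.12), a $(1/5)$-optimal flow has $|x(p_\ell^1)-x^*(p_\ell^1)|\le2/5$, and this cannot hold for both. □

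## 4. The Lower Bound

We now answer the calls of a deterministic algorithm while building a configuration, so that $\beta_\ell$ is still undetermined at the end. Put

$$k=4\lceil\log N\rceil,\qquad q=\lfloor\ell/(5k)\rfloor,\tag{4.1}$$

and assume that $\ell$ is large enough for $q\ge1$.

### 4.1. An adversary

The adversary works in $\ell$ phases of $q$ calls each. During phase $j$, the bits $\beta_1,\dots,\beta_{j-1}$ and the set $F=\{e_1,\dots,e_{j-1}\}$ have been fixed. Let

$$\mathcal{S}=\{R\mid F\subseteq R\subseteq W\}.\tag{4.2}$$

The *density* of a family $\mathcal{R}\subseteq\mathcal{S}$ is $|\mathcal{R}|/|\mathcal{S}|$, always taken with respect to the current $F$.

The adversary keeps a collection of subsets of $W$ called *blockers*. A subset of $W$ is *free* if it contains no blocker. Let $\psi$ be the fraction of the sets in $\mathcal{S}$ that are not free. For $e\in W\setminus F$, let $\psi_e$ be the corresponding fraction among the sets in $\mathcal{S}$ that contain $e$.

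Each call creates a *record* $(g,M,\mathcal{R})$. It consists of a word $g\in\{0,1\}^\ell$, a regular set $M$, and a family $\mathcal{R}$ of subsets of $W$. The sets $M$ of all the records form the family $\mathcal{M}$ of the current configuration.

A record is *active* in phase $j$ if $g_i=\beta_i$ for all $i<j$. If it was created in phase $j'$, its *age* in phase $j$ is $j-j'$ and its *weight* is $(3/2)^{j-j'}$.

**Algorithm_Adversary**

**Input:** A sequence of $\ell q$ orderings of $E$, received one at a time.

**Output:** An answer to each call, and a complete configuration.

**Step 1:** Put $j\leftarrow1$ and $F\leftarrow\emptyset$. Start with no blockers and no records.

**Step 2:** For each of the next $q$ orderings $\sigma$, do the following.

1. For every $i$, let $g_i$ be the superscript of whichever of $s_i^0,s_i^1$ comes first in $\sigma$.
2. In the ordering induced by $\sigma$ on $W$, take the longest prefix $Y$ for which $\mathcal{R}=\{R\in\mathcal{S}\mid Y\subseteq R,\ R\text{ is free}\}$ has density greater than $2^{-k}$. Create the record $(g,\ K(g)\cup Y\cup F,\ \mathcal{R})$.
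3. Let $Z_\sigma$ be $Y$ together with the next element of $W$. Make $Z_\sigma$ a blocker, leaving all stored families $\mathcal{R}$ unchanged.
4. Return the greedy vector of $\sigma$ for the current configuration. Let $X_\sigma$ be the shortest prefix of $\sigma$ that is not covered at this moment.

**Step 3:** Let $U$ be the union of $F$ and the sets $M\cap W$ of the active records. Choose $e\in W$ such that

(a) $e\notin U$;

(b) for each active record, at least a quarter of the sets in $\mathcal{R}$ contain $e$;

(c) no call $\sigma$ from a phase later than $j-k$ has $(X_\sigma\cap W)\setminus U=\{e\}$;

(d) $\psi_e\le(1+4k/N)\psi$.

Put $e_j\leftarrow e$ and $F\leftarrow F+e$. In each active record, add $e$ to $M$ and delete from $\mathcal{R}$ the sets that do not contain $e$.

**Step 4:** If $j<\ell$, choose $\beta_j$ so that the active records with $g_j=\beta_j$ have at most half of the total active weight. Then put $j\leftarrow j+1$ and go to Step 2. Otherwise choose $\beta_\ell$ arbitrarily and add $M^*$ to $\mathcal{M}$.

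**End**

Condition (3.3) is maintained. Indeed, suppose that $T_j\subseteq M$ for some record. If the record was created after phase $j$, it contained $e_j$ from the start. Otherwise it was active in phase $j$ and received $e_j$ in Step 3. The set $M^*$ contains every $e_j$.

Two further properties follow from the construction.

**(P1)** *The set $X_\sigma$ is not regular or contains $Z_\sigma$.* This is because a regular prefix of $\sigma$ that does not contain $Z_\sigma$ lies in $K(g)\cup Y$, and hence is covered.

**(P2)** *In an active record, $M\cap W=Y\cup F$. Every member of its family $\mathcal{R}$ contains $M\cap W$ and contains no blocker made before the record.* This holds at creation. It is preserved because an active record has been active in every phase since its creation.

### 4.2. Analysis of the adversary

The proof of the next lemma uses two known counting arguments. One is the entropy bound behind Chang's inequality [10]. The other is the bound on the average sensitivity of a disjunctive normal form of small width (see Boppana [3]).

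**Lemma 4.1:** *Every step of Algorithm_Adversary can be carried out. Throughout its execution $\psi<1/2$, and every active record has age less than $k$ and a nonempty family $\mathcal{R}$.*

(Proof) Assume that all earlier steps have been carried out. We first derive three estimates.

On passing to a new phase, at most half of the active weight survives, and this part is multiplied by $3/2$. The new phase adds weight at most $q$. By induction the total active weight is at most $4q$. Hence there are at most $4q$ active records, and each has age at most $\log_{3/2}(4q)\le2\log N<k$.

By (b), Step 3 divides the size of an active family $\mathcal{R}$ by at most four, while it halves $|\mathcal{S}|$. The density therefore falls by a factor of at most two in each phase. It exceeded $2^{-k}$ at creation, so

$$|\mathcal{R}|/|\mathcal{S}|>2^{-2k}\qquad\text{for every active record.}\tag{4.3}$$

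By the maximality of $Y$, a new blocker increases $\psi$ by at most $2^{-k}$. By (d), Step 3 multiplies $\psi$ by at most $1+4k/N$. Consequently

$$\psi\le\ell q\,2^{-k}(1+4k/N)^\ell\le\ell q\,2^{-k}\exp(k/4)\le\ell q\,2^{-k/2}\le\ell^2/N^2<1/2.\tag{4.4}$$

Consider Step 2. By (4.4) the empty prefix satisfies the density condition, so $Y$ exists. That condition implies $|Y\setminus F|<k$. Since $|W\setminus F|\ge15\ell>k$, we have $Y\ne W$. Thus $Z_\sigma$ is defined, and $|Z_\sigma\setminus F|\le k$ from then on.

Consider Step 3. We count the elements outside $F$ that violate one of its conditions.

Fix an active record. Let $\lambda_e$ be the fraction of the sets in $\mathcal{R}$ that contain $e$, and let $H$ be the binary entropy function. Subadditivity of entropy gives $\log|\mathcal{R}|\le\sum_{e\in W\setminus F}H(\lambda_e)$. With (4.3) this yields

$$\sum_{e\in W\setminus F}\bigl(1-H(\lambda_e)\bigr)<2k.\tag{4.5}$$

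An element of $(M\cap W)\setminus F$ has $\lambda_e=1$. An element violating (b) for this record has $\lambda_e<1/4$. Since $H(1/4)<5/6$, there are at most $12k$ elements of these two kinds. Over all active records, (a) and (b) exclude at most $48kq$ elements outside $F$.

Condition (c) concerns at most $kq$ calls, each of which excludes at most one element.

For (d), let $R$ be uniformly distributed on $\mathcal{S}$. For $e\in W\setminus F$ we have

$$\begin{aligned}\psi_e-\psi&=\Pr[R\text{ is free and }R+e\text{ is not}]\\&=\Pr[R\text{ is not free and }R\setminus\{e\}\text{ is free}].\end{aligned}\tag{4.6}$$

If $R$ contains a blocker $Z$, then $R\setminus\{e\}$ can be free only for $e\in Z\setminus F$, and there are at most $k$ such elements. Hence the nonnegative numbers $\psi_e-\psi$ sum to at most $k\psi$. At most $N/4=4\ell$ of them exceed $4k\psi/N$.

Including $F$, the number of excluded elements is at most

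$$\ell+48kq+kq+4\ell\le5\ell+49\ell/5<16\ell=N.\tag{4.7}$$

So a suitable $e$ exists. □

**Lemma 4.2:** *For either choice of $\beta_\ell$, all answers of Algorithm_Adversary are the correct greedy vectors for the final configuration.*

(Proof) Fix a call $\sigma$. The prefixes shorter than $X_\sigma$ remain covered, since the sets in $\mathcal{M}$ only grow. It suffices to show that their values of $h$ never change and that $X_\sigma$ never becomes covered. We examine each later change of the configuration.

Suppose first that a new set is put into $\mathcal{M}$. This does not affect $h$. The new set is regular, and its intersection with $W$ is free at that moment. For a new record this follows from $\mathcal{R}\ne\emptyset$. For $M^*$ it follows from $\psi<1$, which implies that $F$ is free. By (P1), the new set does not contain $X_\sigma$.

Suppose next that $e_j$ and $\beta_j$ are fixed at the end of phase $j$. Let $X$ be a prefix shorter than $X_\sigma$. Before the change, $X$ lies in the set $M$ of some record. The value $h(X)$ can change only if $T_j\subseteq X$ and $e_j\in X$. But $T_j\subseteq M$ means that the record is active, so $X\cap W\subseteq U$. Condition (a) then gives $e_j\notin X$.

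It remains to exclude the possibility that $X_\sigma\subseteq M+e_j$ and $X_\sigma\not\subseteq M$ for some active record $(g,M,\mathcal{R})$. In that case $X_\sigma$ is regular, and (P1) and (a) give

$$Z_\sigma\subseteq(M\cap W)+e_j,\qquad(X_\sigma\cap W)\setminus U=\{e_j\}.\tag{4.8}$$

If $\sigma$ is the call that created this record or a later call, then $\sigma$ belongs to a phase later than $j-k$, by the age bound in Lemma 4.1. This contradicts (c). Otherwise $Z_\sigma$ was made before the record. By (b) and (P2), some $R\in\mathcal{R}$ contains $(M\cap W)+e_j$. Then $R$ contains $Z_\sigma$, contrary to (P2).

The value chosen for $\beta_\ell$ played no role in these arguments. □

We can now prove the main result.

**Theorem 4.3:** *For every sufficiently large $n$ there is a network with $n$ vertices, $\mathrm{O}(n)$ arcs and costs in $\{0,-1\}$ that has the following property. Every deterministic algorithm that computes the optimal value, or a $(1/5)$-optimal generalized independent flow, makes $\Omega(n^2/\log n)$ greedy oracle calls for some nondecreasing integer-valued submodular function $f^+$. This holds even if $f^-$ and an initial feasible flow are given. All capacities, gains and function values have $\mathrm{O}(n^2)$ bits.*

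(Proof) Consider first $\mathcal{N}_\ell$ with the common initial flow of Section 3.2. Suppose that an algorithm makes at most $\ell q$ calls for every complete configuration. Answer its first $\ell q$ calls by Algorithm_Adversary, adding arbitrary calls if it stops earlier.

By Lemma 4.2, the answers are correct for two complete configurations that have the same $\beta_1,\dots,\beta_{\ell-1}$ and different $\beta_\ell$. The algorithm therefore stops with the same output for both, contrary to Theorem 3.4. Hence more than $\ell q=\Omega(\ell^2/\log\ell)$ calls are needed.

We now make the costs small. Each of the $20\ell$ arcs of nonzero cost has gain one. Replace such an arc, of capacity $c$ and cost $-w$, by a path of two arcs through a new vertex. The first has capacity $c$, gain $w$ and cost $0$. The second has capacity $cw$, gain $1/w$ and cost $-1$. This gives a cost-preserving bijection between feasible flows that does not depend on $f^+$.

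The resulting network has $42\ell+1$ vertices and $62\ell+1$ arcs, and its numbers have $\mathrm{O}(\ell^2)$ bits. Take $\ell=\lfloor(n-1)/42\rfloor$ and add isolated vertices. □

## 5. Upper Bounds

The two deterministic procedures in this section are cutting-plane methods applied to the dual problem. We make no claim about their running times.

Assume that (2.5) is feasible. For $\pi\in\mathbf{R}^V$ put $\gamma_\pi(a)=\gamma(a)+\pi(\partial^+a)-\alpha(a)\pi(\partial^-a)$ and

$$\Phi(\pi)=\max_{x\in\mathcal{B}}\pi\cdot x-\min_{\mathbf{0}\le\varphi\le c}\gamma_\pi\cdot\varphi.\tag{5.1}$$

The function $\Phi$ is convex, and linear programming duality gives $\min\Phi=-\gamma^*$. One call to each greedy oracle yields $\Phi(\pi)$ and a subgradient $\nu$ at $\pi$.

By Lemma 2.1(i), $\Phi$ is affine on each closed cell of the arrangement of the hyperplanes

$$\pi(u)=\pi(v),\qquad\pi(v)=0,\qquad\gamma_\pi(a)=0,\tag{5.2}$$

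where equations that do not depend on $\pi$ are omitted. The cells are pointed and $\Phi$ is bounded below. Hence some vertex of the arrangement minimizes $\Phi$. The arrangement does not depend on $f^\pm$.

Both procedures start from a finite set $Q$ that contains a minimizer. In each round they evaluate $\Phi$ at a point $\pi$ and put

$$Q\leftarrow\{\pi'\in Q\mid\nu\cdot(\pi'-\pi)<0\}.\tag{5.3}$$

Every deleted point has value at least $\Phi(\pi)$. When $Q$ becomes empty, the best point evaluated is therefore a minimizer.

### 5.1. Arbitrary gains

We use the centerpoint theorem: for every nonempty finite $Q\subseteq\mathbf{R}^n$ there is a point such that each closed halfspace containing it contains at least $|Q|/(n+1)$ points of $Q$. See Basu and Oertel [2] for this theorem and its use in optimization.

**Theorem 5.1:** *For every feasible instance of (2.5), an optimal flow can be determined with $\mathrm{O}(n^2\log(m+n))$ greedy oracle calls, whatever the sizes of the numbers.*

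(Proof) Let $Q$ be the vertex set of the arrangement (5.2), so that $|Q|\le(m+n^2)^n$. Evaluate $\Phi$ at a centerpoint of $Q$ in each round. Then (5.3) deletes at least a fraction $1/(n+1)$ of $Q$, and a minimizer of $\Phi$ is found in $\mathrm{O}(n^2\log(m+n))$ rounds.

To obtain a flow as well, we perturb the costs beforehand. Let $\mathcal{A}\subseteq\mathbf{R}^A$ be the set of coefficient vectors of the linear forms $\varphi(a)$ $(a\in A)$ and $\partial\varphi(X)$ $(X\subseteq V)$. It spans $\mathbf{R}^A$ and does not depend on $f^\pm$. Let $\mathcal{H}$ be the arrangement of all linear hyperplanes spanned by members of $\mathcal{A}$. Choose $\gamma'$ in an open cell of $\mathcal{H}$ whose closure contains $\gamma$.

Every edge of the feasible polytope is orthogonal to a hyperplane in $\mathcal{H}$. Thus the cost change along an edge has a constant nonzero sign throughout the chosen cell. All cost vectors in the cell therefore have the same unique optimal flow $\varphi^*$. By continuity, $\varphi^*$ is also optimal for $\gamma$.

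Run the procedure with $\gamma'$ in place of $\gamma$, and let $\pi$ be the minimizer found. By complementary slackness and Lemma 2.1(i), we know $\varphi^*(a)$ whenever $\gamma'_\pi(a)\ne0$. We also know $\partial\varphi^*(X)$ when $X$ is an upper level set of $\pi|_{S^+}$, a lower level set of $\pi|_{S^-}$, or a singleton outside $S^+\cup S^-$.

The identity $\gamma'\cdot\varphi=\gamma'_\pi\cdot\varphi-\pi\cdot\partial\varphi$ shows that $\gamma'$ is a linear combination of the corresponding members of $\mathcal{A}$. Since $\gamma'$ lies on no hyperplane in $\mathcal{H}$, these members span $\mathbf{R}^A$. The known values therefore determine $\varphi^*$. □

### 5.2. Unit gains

The bound below is that of Jiang [11], applied to $\Phi$. We include a short deterministic proof so that it can be compared with Theorem 4.3 in the same model. We use Grünbaum's theorem [13]: a hyperplane through the centroid of a convex body leaves at most a fraction $1-\exp(-1)$ of its volume on either side.

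**Theorem 5.2:** *Suppose that (2.5) is feasible, all gains equal one, and all costs are integers of absolute value at most a positive integer $C$. Then the optimal value can be determined with $\mathrm{O}(n\log(2nC))$ greedy oracle calls.*

(Proof) At a vertex of the arrangement (5.2), each coordinate is a signed sum of fewer than $n$ costs. We may therefore start from $Q=\mathbf{Z}^n\cap[-nC,nC]^n$.

For a nonempty finite $Q\subseteq\mathbf{Z}^n$ of affine dimension $r$, let $\mathrm{Vol}(Q)$ be $r!$ times the volume of its convex hull. Here volume is measured in the affine hull of $Q$ and is normalized so that a fundamental cell of the integer lattice in that hull has volume one. A singleton has $\mathrm{Vol}(Q)=1$.

Adding an integer point inside the affine hull does not decrease $\mathrm{Vol}$. Adding one outside it forms a pyramid and multiplies $\mathrm{Vol}$ by the lattice height of the apex, which is a positive integer. Thus $\mathrm{Vol}$ is monotone under inclusion and is always at least one. Its initial value is $n!\,(2nC)^n$.

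Evaluate $\Phi$ at the centroid of the convex hull of $Q$ in each round. By Grünbaum's theorem, (5.3) empties $Q$, lowers its dimension, or multiplies $\mathrm{Vol}(Q)$ by at most $1-\exp(-1)$. Hence there are $\mathrm{O}(n\log(2nC))$ rounds. □

## 6. Concluding Remarks

For networks with polynomially many arcs, the deterministic greedy-oracle complexity of the generalized independent-flow problem lies between $\Omega(n^2/\log n)$ and $\mathrm{O}(n^2\log n)$. For computing the optimal value with costs in $\{0,-1\}$, allowing gains increases this complexity by a factor $\Omega(n/\log^2n)$.

The exponential form of (3.6) follows the device used by Dilworth to give an arbitrary finite lattice a submodular rank function (see [6]). It makes our function values large, and the gains are large as well. We do not know whether the lower bound persists for polynomially bounded data, or for unit gains with unrestricted costs. Our adversary also chooses its blockers after seeing the calls, so the complexity for randomized algorithms remains open.
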